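# Minimax Limits of Decentralized Model-free Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Zhou, Zhou and Zhang measure the quality of a subsample by the generalized empirical $F$-discrepancy (GEFD). For decentralized data, they propose that the servers subsample in parallel, coordinated by a sliced uniform design. We determine how far such a scheme can be improved. Suppose that $L$ non-communicating servers each hold $M$ i.i.d. observations of fixed dimension $s$ with continuous marginals, and together return $n\le LM/2$ of them. Up to powers of $\log M$, the minimax mean squared GEFD is $n^{-2}+\min\{Ln^{-2},(n\sqrt M)^{-1}\}$, and the lower bound already holds for normal data with one unknown mean. For independent coordinates and the centered kernel, when $\sqrt M$ lies between $n/L$ and $n$ with polylogarithmic margins, the minimax value is asymptotically
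$$\frac{\sqrt\pi}{8}\,s\Big(\frac54\Big)^{s-1}\frac1{n\sqrt M}.$$
We also show that proportional allocation, which the sliced scheme uses, can lose a polynomial factor when $s\ge3$.

## 1 Introduction

Model-free subsampling looks for a few observations whose empirical distribution is close to that of a large data set. Zhang et al. [15] measured this closeness by the GEFD, a kernel discrepancy computed on the marginal ranks. They related it to the discrepancy of uniform designs and developed data-driven subsampling (DDS). For data stored on several servers, they proposed to give each server one slice of a sliced uniform design, with size proportional to its share of the data. The servers run DDS in parallel, and the results are pooled. No error bound was given for this scheme.

When all data are in one place, discrepancy theory gives subsamples of size $n$ with squared error $n^{-2}$ up to logarithms, against $n^{-1}$ for uniform random sampling (URS); see [1, 8]. Dwivedi et al. [2] and Smirnov and Vershynin [11] obtained such rates by thinning or slightly modifying a random sample. Meng et al. [6] subsampled by matching a Latin hypercube, and Qu et al. [10] recently bounded the GEFD of a design-based subsample. These works all treat a single data set. In a sliced design [9], both the slices and their union are well spread, so one may hope that slicing recovers the centralized rate when the servers share a distribution.

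Two lines of work are closest to this question. For adversarial data on $L$ servers, Huang and Yi [4] studied the communication needed for $\varepsilon$-approximations. The $\sqrt L$ loss known in that setting corresponds to our term $L/n^2$, but it gives no lower bound for identically distributed data. Suresh et al. [12] estimated a mean from quantized values using stratified thresholds, a scalar analogue of slicing. Their mean squared error is linear in the spread of the inputs, with matching worst-case bounds in one dimension for restricted quantizers. The same linearity underlies our term $1/(n\sqrt M)$. To our knowledge, the minimax error of parallel subsampling from a common distribution has not been determined.

Our aim is to determine it, in fixed dimension, over all rules without communication. We find the rate up to logarithms for all $L$, $M$ and $n\le LM/2$. For independent coordinates and intermediate server sizes we remove the logarithms, and for the centered kernel we find the exact constant. The rule attaining it confines each slice to a small cube and leaves most servers idle.

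Section 2 states the problem and Section 3 gives the minimax rate. Section 4 presents the optimal rule and the constant. Section 5 treats proportional allocation, and Section 6 concludes. The proofs are in Appendix A.

## 2 Parallel Subsampling Rules

Server $l=1,\dots,L$ holds a data set $\mathcal X_l$ of $M\ge2$ rows. The $N=LM$ rows $x_1,\dots,x_N$ of the pooled data $\mathcal X$ are i.i.d. from a distribution $F$ on $\mathbb R^s$ with continuous marginals $F_j$. Throughout,
$$1\le n\le N/2,\qquad m=n/L,\qquad \ell=\log M .$$
The letters $c,C,A$ denote positive constants that depend only on $s$ and may change between statements.

Let $T_{\mathcal X}$ apply the marginal empirical distribution functions of $\mathcal X$ coordinatewise. For a signed measure $\nu$ on $[0,1]^s$, put $\|\nu\|^2=\iint\prod_jK(u_j,v_j)\,d\nu(u)\,d\nu(v)$. The GEFD [15] of a subsample $\mathcal P$ of size $n$ is
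$$D=\Big\|\frac1n\sum_{\xi\in\mathcal P}\delta_{T_{\mathcal X}(\xi)}-\frac1N\sum_{i=1}^N\delta_{T_{\mathcal X}(x_i)}\Big\|.$$
As in [15], $K$ is the centered, wrap-around or mixture kernel [3, 14]:
$$\begin{aligned}
K^{\rm C}(u,v)&=1+\tfrac12|u-\tfrac12|+\tfrac12|v-\tfrac12|-\tfrac12|u-v|,\\
K^{\rm W}(u,v)&=\tfrac32-|u-v|+|u-v|^2,\\
K^{\rm M}(u,v)&=\tfrac{15}8-\tfrac14|u-\tfrac12|-\tfrac14|v-\tfrac12|-\tfrac34|u-v|+\tfrac12|u-v|^2 .
\end{aligned}$$
A subscript on the norm indicates the kernel. A statement that names no kernel holds for all three.

**Definition 1.** A *parallel rule* uses a random element $\omega$ that is independent of the data. Server $l$ returns a multiset $\mathcal P_l$ of $n_l(\omega)\ge0$ of its own rows, chosen as a measurable function of $(\omega,\mathcal X_l)$. Here $\sum_ln_l=n$, and $\mathcal P$ is the union of the $\mathcal P_l$. The rule is *proportional* if every $n_l$ equals $m$. For a class $\mathcal F$ of distributions, define
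$$R(\mathcal F)=\inf_{\text{parallel rules}}\ \sup_{F\in\mathcal F}\ \mathbb E D^2,$$
and define $R^{\rm prop}(\mathcal F)$ in the same way over proportional rules.

The element $\omega$ contains all shared and private randomness. Thus the parallel scheme of [15] is a proportional rule, whatever sliced design, local rotation and neighbor search it uses.

We consider three classes $\mathcal F_0\subset\mathcal F_{\rm ind}\subset\mathcal F_{\rm all}$. The last contains all distributions with continuous marginals, and $\mathcal F_{\rm ind}$ contains those with independent coordinates. The class $\mathcal F_0$ consists of the normal distributions with identity covariance and mean $(\vartheta,0,\dots,0)$, $0\le\vartheta\le1$.

## 3 Minimax Rate of the GEFD

**Theorem 1.** *Let $\psi=\dfrac1{n^2}+\min\Big\{\dfrac L{n^2},\dfrac1{n\sqrt M}\Big\}$. Then*
$$c\,\psi\le R(\mathcal F_0)\le R(\mathcal F_{\rm all})\le C\ell^{2s+2}\psi .$$

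Hence no parallel rule improves on the order $1/n$ of URS by more than a constant times $\max\{m,\sqrt M\}$. Up to logarithms, the centralized rate is attainable only if there are few servers or each server holds $n^2$ rows.

The lower bound comes from integrality. The number of rows that a server returns in an interval is an integer, and the sum of these numbers must follow the unknown distribution. The Cramér–Rao inequality would give only the order $1/N$, because it bounds a change in the mean by a standard deviation. For integers, a variance suffices.

**Lemma 1.** *Let $P,P'$ be probability measures at total variation distance at most $1/2$, and let $Y$ be a bounded integer-valued statistic. Then*
$$|\mathbb E_PY-\mathbb E_{P'}Y|\le6(\operatorname{Var}_PY+\operatorname{Var}_{P'}Y).$$

## 4 Localized Sliced Subsampling

Put $\gamma_s=\frac{\sqrt\pi}{8}\,s\,(5/4)^{s-1}$.

**Theorem 2.** *There is an $A$ with the following property. Let $M\to\infty$ with $m\ell^A\le\sqrt M\le n\ell^{-A}$. For the centered kernel,*
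$$R(\mathcal F_{\rm ind})=\frac{\gamma_s+o(1)}{n\sqrt M}.$$
*For the other two kernels, $c\le n\sqrt M\,R(\mathcal F_{\rm ind})\le C$.*

The lower bound uses the fact that the GEFD depends only on ranks. Call a random selection of $n$ row labels *ordinal* if its conditional law, given the data, depends only on the within-server ranks of the $L$ servers. Its risk $\mathbb ED^2$ is the same for all $F\in\mathcal F_{\rm ind}$.

**Lemma 2.** *For every parallel rule there is an ordinal selection whose risk is at most the supremum of the rule's risk over $\mathcal F_{\rm ind}$.*

The proof combines the Ramsey reduction to order-invariant procedures of Moran et al. [7] with the stability of Hilbert space in the sense of Krivine and Maurey [5]. For a related minimax result on invariant procedures, see Yu and Chow [13].

For the upper bound, it is not enough to replace design points by their nearest rows. That moves each point by about $M^{-1/s}$, whereas we can afford only $o(M^{-1/2})$. We instead fix the marginal levels of a slice and let the data decide how these levels are combined. This needs a Latin hypercube that has low discrepancy and is still very random.

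From now on $M$ is large, $\Delta=\ell^{2s+2}$, and "with high probability" means with probability $1-O(M^{-10})$.

**Lemma 3.** *Let $1\le k\le M$ and $k_t=k-t+1$. There is a random sequence $a_1,\dots,a_k\in\{0,\dots,k-1\}^s$, using each level once in each coordinate, such that:*

*(i) given $a_1,\dots,a_{t-1}$, every value of $a_t$ has probability at most $2k_t^{-s}$.*

*Moreover, with high probability:*

*(ii) for every $t$ and every coordinate, each interval of length $1/k_t$ contains at most $C\Delta$ values $a/k$ whose level $a$ is unused before step $t$;*

*(iii) the number of points $a_t/k$ in any box in $[0,1]^s$ differs from $k$ times its volume by at most $C\Delta\ell$.*

The next lemma turns ranks into independent points. The *rank vector* of a row is its vector of within-server ranks divided by $M$. It lies in $\Gamma_M=\{1/M,\dots,1\}^s$.

**Lemma 4.** *Suppose a server's $s$ columns of ranks are independent uniform permutations. From them and private randomness, it can generate i.i.d. uniform points $y_1,y_2,\dots$ in $[0,1]^s$. With high probability, the first $\lfloor2^{-s-3}M\rfloor$ of these candidates are attached to distinct rows, and each is within $3\ell^2/M$ of its row's rank vector in every coordinate.*

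The servers work in teams. Below, shifts and distances are taken modulo one, and $\{\cdot\}$ denotes the coordinatewise fractional part.

**Algorithm 1 (one team).**

*Input:* positive integers $k,p,q$ with $p\le M$ and $h:=1/q\ge\eta:=\ell^{2s+5}(k/M)^{1/s}$, and $pq^s$ servers.

1. Draw a common $\tau$ uniformly from $\Gamma_M$. Each server subtracts $\tau$ from its rank vectors and applies Lemma 4 to the shifted ranks.
2. Divide $[0,1)^s$ into $q^s$ cubes $Q=o_Q+[0,h)^s$. Give each cube $p$ servers, numbered $i=0,\dots,p-1$, and an independent uniform shift $\varepsilon_Q\in[0,1)^s$.
3. For server $i$ of cube $Q$, define a target law as follows. Let $(a_t)$ be as in Lemma 3 and independent of $\varepsilon_Q$, and put
$$\zeta_t=o_Q+h\Big\{\frac{a_t+i/p}{k}+\varepsilon_Q\Big\}.$$
Let $Y_t$ be $\zeta_t$ plus independent uniform noise on $[-\delta_t/2,\delta_t/2]^s$, where $\delta_t=\eta/k_t$.
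4. The server samples this law from its candidates. For $t=1,\dots,k$, let $f_t$ be the density of $Y_t$ given $\varepsilon_Q,a_1,\dots,a_{t-1}$. Read fresh candidates $y$, accepting each with probability $f_t(y)/\sup f_t$, and let $Y_t$ be the first one accepted. Then draw $a_t$ from its law given $Y_t$ and the same variables.

*Output:* each server returns the rows attached to $Y_1,\dots,Y_k$, or its first $k$ rows if some $Y_t$ has no row attached.

**Lemma 5.** *Let $F$ be the uniform distribution $\mu$ on $[0,1]^s$. Let $\nu$ be the counting measure of the $g=kpq^s$ rows returned by Algorithm 1. Then $\mathbb E\nu=g\mu$ and, with $\beta=4s+10$,*
$$\Big(\frac{\mathbb E\|\nu-g\mu\|_{\rm C}^2}{pq^s}\Big)^{1/2}\le\Big((\gamma_s+o(1))\frac k{\sqrt M}\Big)^{1/2}+(\ell^\beta\mathcal E)^{1/2},$$
*where*
$$\mathcal E=\frac{k^2}{hM}+\frac hp+ph^2+p\Big(\frac kM\Big)^{1/s}.$$
*The $o(1)$ is uniform in the input as $M\to\infty$.*

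The leading term is the noise in the servers' quantiles. Taking $p$, $q$ and $\sqrt M/k$ to be suitable powers of $\ell$ makes the second term negligible.

## 5 Proportional Allocation

The rule behind Theorem 2 takes many rows from a few servers. Taking the same number from every server, as in [15], meets a second obstruction, which remains even when $F$ is known.

**Theorem 3.** *Let $L\ge2$ and let $m$ be an integer.*

*(i) For every $F\in\mathcal F_{\rm ind}$, $\ R^{\rm prop}(\{F\})\ge c\,Ln^{-2}(m/M)^{1/s}$.*

*(ii) If $m\le\sqrt M$ and $n\ge M$, then*
$$c\chi\le R^{\rm prop}(\mathcal F_{\rm ind})\le C\ell^A\chi,\qquad \chi=\frac1{n\sqrt M}+\frac L{n^2}\Big(\frac mM\Big)^{1/s}.$$

Under the conditions of (ii), proportional allocation therefore costs the factor $1+M^{1/2-1/s}m^{1/s-1}$, up to logarithms. For $s\le2$ this factor is bounded. For $s\ge3$ it grows polynomially as $m$ falls below $M^{(s-2)/(2s-2)}$.

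For illustration, take $L=M=n$, $s\ge3$ and independent coordinates. The first row below is Theorem 1 applied to one server holding all the data.

| Class of rules | Minimax order of $\mathbb ED^2$ |
|---|---|
| Centralized | $n^{-2}$, up to logarithms |
| Parallel | $n^{-3/2}$ |
| Proportional, including sliced DDS | $n^{-1-1/s}$, up to logarithms |

## 6 Conclusion

Without communication, no sliced design or local algorithm has worst-case risk below the order $\min\{L/n^2,1/(n\sqrt M)\}$, even for normal data. This limit is attained up to logarithms in general, apart from the centralized term $n^{-2}$, and with the exact constant in the setting of Theorem 2.

Algorithm 1 serves to prove attainability. Its logarithmic factors are large, and we make no claim about its practical performance. The exact logarithms outside Theorem 2, the constants for the other two kernels, and the gain from limited communication remain open.

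## Appendix A

### A.1 Preliminaries

Let $\mathcal A_t=[0,t]$ for $t\le1/2$ and $\mathcal A_t=(t,1]$ for $t>1/2$. Let $(a,b]$ denote an arc of the unit-length circle. Direct integration over $t,a,b\in[0,1]$ gives
$$\begin{gathered}
K^{\rm C}=1+\int 1_{\mathcal A_t}(u)1_{\mathcal A_t}(v)\,dt,\qquad K^{\rm W}=1+\iint1_{(a,b]}(u)1_{(a,b]}(v)\,da\,db,\\
K^{\rm M}=\tfrac12K^{\rm W}+\tfrac58+\tfrac12\int1_{\mathcal A_t^c}(u)1_{\mathcal A_t^c}(v)\,dt.
\end{gathered}\tag{1}$$
Thus $\|\nu\|^2=\int\nu(B)^2d\sigma(B)$ for a finite measure $\sigma$ on boxes whose sides are these sets or the whole interval.

For $s=1$, if $\nu$ has total mass $z$ and distribution function $G$, then
$$\|\nu\|_{\rm C}^2=z^2+\int_0^1(G(t)-z1_{t>1/2})^2dt\asymp z^2+\int_0^1G^2 .\tag{2}$$
Inequalities between positive semidefinite kernels are preserved by tensor powers. Hence $\|\cdot\|_{\rm W}$ and $\|\cdot\|_{\rm M}$ are at most $C\|\cdot\|_{\rm C}$, and upper bounds need only be proved for the centered kernel.

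Put $\theta=n/N$. Let $G_j(t)$ be the number of members of $\mathcal P$ with $j$th coordinate at most $t$, minus $\theta$ times the corresponding number in $\mathcal X$. The measure defining $D$ has total mass zero. Keeping only boxes with one nontrivial side in (1) gives
$$n^2D^2\ge\frac1{2N^2}\sum_{j=1}^s\sum_{i,i'=1}^N\big[G_j(x_{ij})-G_j(x_{i'j})\big]^2.\tag{3}$$
We also use the following consequence of $1-\cos x\le x^2/2$:
$$2\pi^2\operatorname{Var}Y\ge1-|\mathbb Ee^{2\pi\mathrm iY}|.\tag{4}$$

Let $I$ be the half-open interval between $t$ and $t'$. Write $n_{lj}(I)$ and $N_{lj}(I)$ for the numbers of members of $\mathcal P_l$ and $\mathcal X_l$ whose $j$th coordinate lies in $I$.

**Lemma 6.** *Let $L\ge2$, and fix a parallel rule and a value of $\omega$. If $m\ge\sqrt M$, then $n^2\mathbb ED^2\ge cL$. If $m\le\sqrt M$, then*
$$n^2\mathbb ED^2\ge c\sum_{l,j}\iint\operatorname{Var}n_{lj}(I)\,dF_j(t)\,dF_j(t').\tag{5}$$

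*Proof.* Put $e_{lj}=n_{lj}-\theta N_{lj}$. In a term of (3) with $i\ne i'$, condition on the data of the servers holding these two rows. The other servers are independent, so the conditional second moment is at least the sum of their variances. Each server is avoided by $(N-M)(N-M-1)\ge N^2/8$ ordered pairs. Therefore
$$n^2\mathbb ED^2\ge\frac1{16}\sum_{l,j}\iint\operatorname{Var}e_{lj}(I)\,dF_j(t)\,dF_j(t').$$
Suppose $u=F_j(I)\in[1/4,3/4]$. Since $n_{lj}$ is an integer and $\theta\le1/2$,
$$|\mathbb Ee^{2\pi\mathrm ie_{lj}(I)}|^2=\big(1-4u(1-u)\sin^2\pi\theta\big)^M\le e^{-3\theta^2M}.$$
As $\theta^2M=m^2/M$, (4) gives $n^2\mathbb ED^2\ge cL\min\{1,m^2/M\}$. This proves the first claim. Together with $\operatorname{Var}n_{lj}\le2\operatorname{Var}e_{lj}+m^2/(2M)$, it also proves the second. ∎

### A.2 Proofs for Section 3

***Proof of Lemma 1.*** Let $v,v'$ be the two variances, and let $y,y'$ be integers nearest to the two means. We have $|\mathbb E_PY-y|\le|Y-\mathbb E_PY|$ pointwise, so
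$$\mathbb E_P|Y-y|\le\mathbb E_P(Y-y)^2\le2v.$$
Likewise $\mathbb E_{P'}|Y-y'|\le2v'$. Integrate $|y-y'|\le|Y-y|+|Y-y'|$ against $P\wedge P'$, which has mass at least $1/2$. This gives $|y-y'|\le4(v+v')$, and the triangle inequality finishes the proof. ∎

***Proof of Theorem 1.***

*Lower bound.* At the $r$th smallest first coordinate, $G_1$ lies in $\mathbb Z-\theta r$. Also $\sum_{r=1}^Ne^{-2\pi\mathrm i\theta r}=0$. By (3) and (4), $n^2D^2\ge1/(2\pi^2)$ almost surely. In view of this and Lemma 6, we may assume that $L\ge2$, $N$ is large and $m\le\sqrt M$.

Fix $\omega$ and put $J=\lceil\sqrt M\rceil$. Let $\mathbb E_i$ refer to $\vartheta=i/J$, and set $r_i=\mathbb E_iD^2$. It suffices to prove
$$r_0+r_J+\frac1J\sum_{i=0}^Jr_i\ge\frac c{n\sqrt M}\tag{6}$$
and then average over $\omega$.

First, $\sup|G_1|>n/100$ implies $D^2\ge c_0$ for a constant $c_0>0$. Indeed, the values of $G_1/n$ at the ordered data form a cyclic sequence that contains $0$ and falls by at most $1/N$ per step. It therefore has at least $\lfloor N/300\rfloor$ terms in each of the top and bottom thirds of its range, and (3) applies.

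If $r_0$ or $r_J$ exceeds $c_0/100$, then (6) holds. Otherwise, by Markov's inequality, for $i\in\{0,J\}$ and every $I$,
$$\Big|\mathbb E_i\sum_ln_{l1}(I)-n\,\mathbb P_i(x_{11}\in I)\Big|\le0.03\,n.$$
For $t\in[-3,-2]$ and $t'\in[0,1/2]$, the two probabilities here differ by more than $0.3$. For consecutive $i$, the laws of one server's data have total variation distance at most $2\Phi(1/2)-1<1/2$, where $\Phi$ is the standard normal distribution function. Lemma 1 gives
$$\frac n5\le\sum_l\sum_{i<J}|\mathbb E_in_{l1}(I)-\mathbb E_{i+1}n_{l1}(I)|\le12\sum_{i=0}^J\sum_l\operatorname{Var}_in_{l1}(I).$$
The normal densities are bounded below on these ranges of $t$ and $t'$. Integrating and using (5) yields $n^2\sum_ir_i\ge cn$, which proves (6).

*Upper bound.* Any set of at most $M$ points in $\mathbb R^s$ can be split into two parts whose counts in every lower orthant differ by at most $C\ell^s$ [8]. After moving at most $C\ell^s$ points, the sizes of the parts differ by at most one. Split $\mathcal X_l$ recursively in this way down to single rows, obtaining a binary tree of depth $O(\ell)$.

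For $S\subset\mathcal X_l$, let $d(S)$ be the supremum of $\big||S\cap B|-|S||\mathcal X_l\cap B|/M\big|$ over lower orthants $B$. A child $S'$ of a node $S$ satisfies $d(S')\le d(S)/2+C\ell^s$, so every node has $d\le C\ell^s$. A cyclic interval of leaves is a disjoint union of $O(\ell)$ nodes, and so has $d\le C\ell^{s+1}$.

Divide $n$ as evenly as possible among $L'=\min\{L,\lceil n/\sqrt M\rceil\}$ servers; then $n_l\le M$. Each of them returns an independent, uniformly chosen cyclic interval of $n_l$ leaves. Given the data, (1) shows that the variance part of $n^2\mathbb ED^2$ is at most $CL'\ell^{2s+2}$.

The conditional mean of the unnormalized error measure is $\sum_ib_i\delta_{T_{\mathcal X}(x_i)}$, where $b_i=(n_l-m)/M$ on server $l$. The rows are exchangeable and $\sum_ib_i=0$. Its expected squared norm is therefore at most
$$C\sum_ib_i^2=\frac CM\sum_l(n_l-m)^2\le CL'.$$
For the last step, $|n_l-m|\le1$ if $L'=L$, and otherwise $\sum_l(n_l-m)^2\le\sum_ln_l^2\le4ML'$. Finally, $L'\le n^2\psi$. ∎

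### A.3 Proofs for Section 4

***Proof of Lemma 2.*** Let $\Pi$ be a matrix of pooled ranks, and let $a\subset\mathbb N$ have $sN$ elements. Define data by letting $x_{ij}$ be the $((j-1)N+\Pi_{ij})$th smallest element of $a$, plus an independent uniform variable on $[0,1)$. Let $P(a,\Pi,S)$ be the probability that the rule selects the multiset $S$ of row labels.

For $r=1,2,\dots$, color $a$ by the finite array $(\lfloor rP(a,\Pi,S)\rfloor)_{\Pi,S}$. Ramsey's theorem gives nested infinite homogeneous sets. Diagonalizing, we obtain an infinite $H\subset\mathbb N$ such that
$$P(a,\Pi,S)\to P^*(\Pi,S)\quad\text{as }\min a\to\infty,\ a\subset H .$$

We claim that $P^*$ depends on $\Pi$ only through the within-server ranks. It suffices to compare $\Pi$ with a matrix $\Pi'$ obtained by exchanging two adjacent ranks in one column, held by rows $i,i'$ on different servers. Fix the other integer parts in $H$, leaving elements $b_1<\dots<b_d$ of $H$ in the gap belonging to these two ranks. Give $b_\alpha$ to row $i$ and $b_{\alpha'}$ to row $i'$.

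Given $\omega$, the servers act independently. So the probability of $S$ has the form $\mathbb E[u_\alpha(\omega)v_{\alpha'}(\omega)]$ with $0\le u_\alpha,v_{\alpha'}\le1$. Hilbert's inequality gives
$$\Big|\sum_{\alpha\ne\alpha'}\frac{u_\alpha v_{\alpha'}}{\alpha'-\alpha}\Big|\le\pi\Big(\sum u_\alpha^2\sum v_{\alpha'}^2\Big)^{1/2}\le\pi d .$$
Take expectations and let all the integer parts tend to infinity in $H$. Then
$$|P^*(\Pi,S)-P^*(\Pi',S)|\sum_{\alpha<\alpha'}\frac1{\alpha'-\alpha}\le\pi d.$$
The sum has order $d\log d$, so letting $d\to\infty$ proves the claim. Thus $P^*$ defines an ordinal selection.

Now take successive blocks $H_1<\dots<H_s$ of $d$ elements of $H$. Let $F$ have independent coordinates, the $j$th being uniform on $H_j+[0,1)$. With probability at least $1-sN^2/d$, all integer parts are distinct. On this event, $\Pi$ is uniform and independent of their set $a$. The loss $D^2$ is a bounded function of $(\Pi,S)$. Letting the blocks tend to infinity, and then $d\to\infty$, the risk of the rule tends to that of $P^*$. ∎

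***Proof of Lemma 3.*** We use the Haar two-thinning sequence $Z_1,Z_2,\dots$ in $[0,1)^s$ of Dwivedi et al. [2, Theorem 2]. Each term is one of two fresh uniform points, so its conditional density given the past is at most $2$. For $t\ge2$ and $x>0$, the unnormalized box discrepancy of the first $t$ terms exceeds $C(\log t)^{2s}(x+\log t)$ with probability at most $e^{-x/50}$. Hence, with high probability, all initial segments of length at most $M$ have discrepancy at most $\Delta$.

Let $a_{tj}$ be the $\lceil k_tZ_{tj}\rceil$th smallest unused level in coordinate $j$. This gives (i).

Fix $j$ and $x\in[0,1]$. Let $k_tx+e_t$ be the number of levels $a<kx$ that are unused before step $t$. Then $|e_1|\le1$, and $a_{tj}<kx$ exactly when $Z_{tj}\le x+e_t/k_t$. Hence
$$e_{t+1}-e_t=x-1\{Z_{tj}\le x+e_t/k_t\}.$$
This increment has absolute value at most one. It is at most $x-1\{Z_{tj}\le x\}$ when $e_t\ge0$, and at least that quantity when $e_t\le0$. Consecutive blocks of $(Z_t)$ have discrepancy at most $2\Delta$. Summing from the last visit of $e_t$ to $[-1,1]$ gives $|e_t|\le1+2\Delta\le3\Delta$, which proves (ii).

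It follows that an anchored box with corner $(x_1,\dots,x_s)$ can separate $a_t/k$ from $Z_t$ only if $|Z_{tj}-x_j|\le3\Delta/k_t$ for some $j$. The indices with $2^r\le k_t<2^{r+1}$ form a consecutive block, so at most $C\Delta$ of them have this property. Summing over $r$ and using inclusion–exclusion proves (iii). ∎

***Proof of Lemma 4.*** Divide $\{1,\dots,M\}$ into bins of consecutive integers with sizes between $\ell^2$ and $3\ell^2$. Inspect rows $i=1,\dots,\lfloor M/4\rfloor$ in order. Let $\varphi_j(b)$ be the fraction of bin $b$ that is unused in column $j$ by earlier rows, and stop early if some $\varphi_j(b)<1/2$.

Given the past, row $i$ falls in the bins $(b_1,\dots,b_s)$ with probability $\prod_j\frac{|b_j|\varphi_j(b_j)}{M-i+1}$. Keep it with probability $\prod_j\frac{M-i+1}{2M\varphi_j(b_j)}\le1$. If it is kept, attach to it a uniform point of the corresponding box in $[0,1]^s$.

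The product of the two probabilities is $2^{-s}\prod_j(|b_j|/M)$. So, given the past, a row is kept with probability $2^{-s}$ and its point is uniform on the cube. After the inspection ends, continue with independent uniform points attached to no row.

By Hoeffding's inequality for sampling without replacement, an early stop has probability at most $sMe^{-\ell^2/8}$. A binomial tail bound gives the required number of kept rows. ∎

Two more lemmas are needed. Let $U_j(1)<\dots<U_j(d)$, $j=1,\dots,s$, be independent sets of uniform order statistics. For a signed measure $\lambda$ on $\Gamma_d$, let $U\lambda$ be its image under $r/d\mapsto(U_1(r_1),\dots,U_s(r_s))$. Let $S_\tau\lambda$ be its cyclic shift by $\tau$.

**Lemma 7.** *Uniformly in $\lambda$, $\ \mathbb E\|U\lambda\|_{\rm C}^2=(1+O(d^{-1/4}))\|\lambda\|_{\rm C}^2$. If $\tau$ is uniform on $\Gamma_d$, then $\mathbb E\|S_\tau\lambda\|_{\rm C}^2\le C\|\lambda\|_{\rm W}^2$.*

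*Proof.* All these quadratic forms are tensor powers, so take $s=1$. Let $z_0=0,z_1,\dots,z_d=z$ be the partial sums of $\lambda$. In (2) we have $G(t)=z_{b(t)}$, where $b(t)=\lfloor dt\rfloor$ for $\lambda$, and $b(t)=\#\{r:U(r)\le t\}$ for $U\lambda$.

In both cases, $1_{t>1/2}$ and $1_{b(t)>d/2}$ differ on a set of expected length $O(d^{-1/2})$. Replacing the first by the second changes the root mean square norm by $O(d^{-1/4})|z|$. After this replacement, the two forms are
$$z^2+\kappa\sum_{r=0}^d(z_r-z1_{r>d/2})^2,$$
with $\kappa=1/d$ and $\kappa=1/(d+1)$ respectively. This proves the first claim.

For the shifted measure, $\mathbb E\int G^2$ is $d^{-2}$ times the sum of the squared masses of all proper discrete arcs. This is at most $\iint\lambda((a,b])^2da\,db$, and the second claim follows from (2). ∎

For $d=M$, put $\mathcal V(\lambda)=\mathbb E\|U\lambda-\mathbb EU\lambda\|_{\rm C}^2$ and $v(u)=\mathcal V(\delta_u)$. Also put
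$$w(u)=\sum_{j=1}^s\sqrt{u_j(1-u_j)/\pi}\ \prod_{i\ne j}\big(1+|u_i-\tfrac12|\big),\qquad\text{so that}\quad\int w\,d\mu=\gamma_s .$$

**Lemma 8.** *Uniformly on $\Gamma_M$, $\ \sqrt M\,v(u)=w(u)+o(1)$. If $\lambda$ is the counting measure of a multiset $(u_t)$ in $\Gamma_M$, then, with $1/0=\infty$,*
$$0\le\mathcal V(\lambda)-\sum_tv(u_t)\le\frac CM\sum_{t\ne t'}\sum_j\frac1{|u_{tj}-u_{t'j}|}.$$

*Proof.* Let $U'$ be an independent copy of $U$. An ordered pair of points $r/M$, $r'/M$ contributes to $\mathcal V(\lambda)$ the amount
$$\prod_j\mathbb EK^{\rm C}(U_j(r_j),U_j(r'_j))-\prod_j\mathbb EK^{\rm C}(U_j(r_j),U'_j(r'_j)).$$
All factors lie in $[1,3/2]$. For scalar ranks $r\le r'$, corresponding factors differ by
$$\tfrac12\mathbb E|U(r)-U'(r')|-\tfrac12\mathbb E[U(r')-U(r)]=\mathbb E[U(r)-U'(r')]_+\ge0 .$$
For $r<r'$, the variable in brackets has mean $-(r'-r)/(M+1)$ and variance at most $1/(2M+4)$. The inequality $(y-a)_+\le y^2/(4a)$ then bounds the difference by $1/(8(r'-r))$. This proves the displayed inequalities.

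For $r=r'=uM$, the difference is $M^{-1/2}\big(\sqrt{u(1-u)/\pi}+o(1)\big)$, by the central limit theorem for order statistics. The bound $\operatorname{Var}U(r)\le u(1-u)/M+M^{-2}$ gives uniform integrability, and also uniformity near $u=0$ and $u=1$. Since $K^{\rm C}(u,u)=1+|u-\frac12|$, expanding the product proves the first claim. ∎

***Proof of Lemma 5.***

*Step 1: the sampling succeeds.* The shifted ranks are again uniform permutations and are independent of $\tau$. By Lemma 4, the rejection sampling in Algorithm 1 produces exactly the target law. Since $\delta_t\le h/k_t$, parts (i) and (ii) of Lemma 3 give, with high probability,
$$\sup f_t\le2k_t^{-s}\delta_t^{-s}(C\Delta)^s=2(C\Delta/\eta)^s\le C\ell^{-3s}M/k.$$
The number of candidates read at step $t$ is conditionally geometric with mean $\sup f_t$. With high probability it is at most $\ell^2\sup f_t$ for every $t$, so only $o(M)$ candidates are read.

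Thus, with high probability, every $Y_t$ has a row attached and Lemma 3(ii), (iii) hold. Since $kq^s\le M$, all squared norms below are at most $Cg^2\le CM^4$. The exceptional events therefore contribute $O(M^{-6})$ per server. This is absorbed in $\mathcal E$, and we omit it from the estimates.

*Step 2: decomposition.* Let $\lambda_l$ be the counting measure of the shifted rank vectors selected by server $l$, and put $\lambda=\sum_l\lambda_l$. Then $\nu=\sum_lU^{(l)}S_\tau\lambda_l$, where $U^{(l)}$ uses the order statistics of server $l$. The family $(\lambda_l)$, the shift $\tau$ and the $U^{(l)}$ are independent.

Let $\mu_M$ be the uniform distribution on $\Gamma_M$. We have $\mathbb ES_\tau\lambda_l=k\mu_M$ and $\mathbb EU\mu_M=\mu$, so $\mathbb E\nu=g\mu$. Condition on $(\lambda_l)$ and $\tau$, and bound the squared conditional bias by Jensen's inequality and Lemma 7. This gives
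$$\mathbb E\|\nu-g\mu\|_{\rm C}^2\le\sum_l\mathbb E\mathcal V(S_\tau\lambda_l)+C\,\mathbb E\|\lambda-g\mu_M\|_{\rm W}^2.\tag{7}$$

*Step 3: moving points.* For one server, put $\Lambda_j(x)=\#\{t:|x-\zeta_{tj}|\le\delta_t\}$. Then $\int\Lambda_j\le2\sum_t\delta_t\le C\eta\ell$. The levels chosen while $2^r\le k_t<2^{r+1}$ are all unused at the first of these steps. By Lemma 3(ii), they contribute at most $C\Delta$ to $\Lambda_j(x)$. Hence $\sup\Lambda_j\le C\Delta\ell$.

Suppose two sequences both have their $t$th term within $\delta_t$ of $\zeta_t$ in every coordinate. A box can separate these terms only if one of its endpoints in some coordinate $j$ is within $\delta_t$ of $\zeta_{tj}$. So their counting measures $\alpha,\alpha'$ satisfy
$$\|\alpha-\alpha'\|_{\rm W}^2\le C\sum_j\int\Lambda_j^2\le C\eta\Delta\ell^2.\tag{8}$$
Since $\delta_t\ge\eta/k\ge\ell^{2s+5}/M$, this applies to the $\zeta_t$, their roundings to $\Gamma_M$, the $Y_t$, and the selected shifted rank vectors.

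*Step 4: the first term of (7).* Let $\hat\lambda_l$ count the rounded $\zeta_t$. In each coordinate, the $\zeta_t$ are equally spaced with step $h/k\ge\ell^{2s+5}/M$. After the shift by $\tau$, each rounded point is uniform on $\Gamma_M$. Lemma 8 gives
$$\mathbb E\mathcal V(S_\tau\hat\lambda_l)\le(\gamma_s+o(1))\frac k{\sqrt M}+\frac{C\ell k^2}{hM}.$$
The functional $\mathcal V^{1/2}$ is a seminorm. By Lemma 7 and (8), replacing $\hat\lambda_l$ with $\lambda_l$ changes the square root of the left side by at most $C(\eta\Delta\ell^2)^{1/2}$.

*Step 5: the second term of (7).* Let $\lambda^Y$ count all the $Y_t$ of the team, and put $b=4\ell^2/M$. Enlarge or shrink each arc of a box $B$ by $b$ at both ends, obtaining $B^+$ and $B^-$. Then
$$\lambda^Y(B^-)\le\lambda(B)\le\lambda^Y(B^+),\qquad|\mu(B^\pm)-\mu_M(B)|\le Cb.$$
Apart from empty boxes, the images of the wrap-around measure $\sigma$ under $B\mapsto B^\pm$ are at most $2^s\sigma$. Hence
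$$\|\lambda-g\mu_M\|_{\rm W}^2\le C\|\lambda^Y-g\mu\|_{\rm W}^2+C(gb)^2.$$

Let $\lambda_Q^Y$ and $\lambda_Q^\zeta$ count the $Y_t$ and the $\zeta_t$ of the servers assigned to $Q$. Each such $\zeta_t$ has the uniform law $\mu_Q$ on $Q$. The cubes tile the torus and the noise is independent, so $\mathbb E\lambda^Y=g\mu$ exactly. Different cubes are independent, and therefore
$$\mathbb E\|\lambda^Y-g\mu\|_{\rm W}^2=\sum_Q\mathbb E\|\lambda^Y_Q-\mathbb E\lambda_Q^Y\|_{\rm W}^2\le\sum_Q\mathbb E\|\lambda_Q^Y-pk\mu_Q\|_{\rm W}^2.$$
By (8), $\|\lambda_Q^Y-\lambda_Q^\zeta\|_{\rm W}^2\le Cp^2\eta\Delta\ell^2$.

Say that $B$ cuts $Q$ in coordinate $j$ if an endpoint of its $j$th arc lies in the $j$th side of $Q$. Consider $|(\lambda_Q^\zeta-pk\mu_Q)(B)|$.

- With no cut, it is zero.
- With one cut coordinate, it is at most $C$, because the $pk$ values in that coordinate are equally spaced. Such boxes have $\sigma$-measure at most $Ch$.
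- With two or more, it is at most $Cp\Delta\ell$ by Lemma 3(iii). Such boxes have $\sigma$-measure at most $Ch^2$.

Combining these estimates and using $g\le pM$, we obtain
$$\frac{\mathbb E\|\lambda-g\mu_M\|_{\rm W}^2}{pq^s}\le C\Big(\frac hp+ph^2\Delta^2\ell^2+p\eta\Delta\ell^2+p\ell^4\frac kM\Big).$$
Since $\eta\Delta\ell^2=\ell^{4s+9}(k/M)^{1/s}$, this bound and Step 4 prove the lemma. ∎

***Proof of Theorem 2.*** By Theorem 1 and the comparison of kernels, it suffices to treat the centered kernel. Consider an ordinal selection from uniform data, with counting measure $\nu$. The pooled order statistics are independent of the pooled ranks and the selection. Apply Lemma 7 with $d=N$, and use $\mathbb E\|N^{-1}\sum_i\delta_{x_i}-\mu\|_{\rm C}^2\le C/N$. This gives
$$(n^2\mathbb ED^2)^{1/2}=(1+o(1))\big(\mathbb E\|\nu-n\mu\|_{\rm C}^2\big)^{1/2}+O(n/\sqrt N).\tag{9}$$
Under the hypothesis of the theorem, $n^2/N=nm/M=o(n/\sqrt M)$.

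*Lower bound.* By Lemma 2, we need only consider ordinal selections. We may assume $\mathbb E\|\nu/n-\mu\|_{\rm C}^2\to0$. Given the within-server ranks and the selection, the servers' order statistics are independent and have their usual laws. Write $u_\xi$ for the rank vector of a selected row $\xi$. Keeping only the conditional variance and applying Lemma 8, we get
$$\mathbb E\|\nu-n\mu\|_{\rm C}^2\ge\mathbb E\sum_{\xi\in\mathcal P}v(u_\xi)=\frac n{\sqrt M}\Big(\mathbb E\,\frac1n\sum_{\xi\in\mathcal P}w(\xi)+o(1)\Big).$$
Here we used the uniform continuity of $w$ and the bound $O(M^{-1/2})$ on the conditional mean of $|\xi-u_\xi|$.

For every polynomial $f$, the Koksma–Hlawka inequality [3] bounds $|\int f\,d(\nu/n-\mu)|$ by a constant depending on $f$ times $\|\nu/n-\mu\|_{\rm C}$. Approximating $w$ uniformly by polynomials shows that the last expectation tends to $\int w\,d\mu=\gamma_s$.

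*Upper bound.* Take
$$p=\lceil\ell^{2\beta+2}\rceil,\quad q=\lceil\ell^{4\beta+4}\rceil,\quad k_*=\lfloor\sqrt M\,\ell^{-5\beta-5}\rfloor,\quad A=(4s+2)(\beta+1)+1.$$
For $k_*/4\le k\le k_*$, the input conditions of Algorithm 1 hold and $\mathcal E=O(\ell^{-\beta-1}k/\sqrt M)$. By Lemma 5, such a team contributes at most $(\gamma_s+o(1))/\sqrt M$ per returned row.

Write $n=pq^sn'+r$ with $0\le r<pq^s$. Since $pq^s=o(\ell^A)$ and $n\ge\ell^A\sqrt M$, we have $n'\ge k_*$. Divide $n'$ as evenly as possible into $\lceil n'/k_*\rceil$ parts, which then lie in $[k_*/4,k_*]$. Run one independent team for each part, with $k$ equal to that part. One further server returns its first $r$ rows. This uses at most $2n/k_*+1=o(L)$ servers.

The errors of the teams and of the last server are independent and have mean zero. Hence
$$\mathbb E\|\nu-n\mu\|_{\rm C}^2\le(\gamma_s+o(1))\frac n{\sqrt M}+Cpq^s=(\gamma_s+o(1))\frac n{\sqrt M}.$$
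The rule is both parallel and ordinal, so (9) completes the proof. ∎

### A.4 Proof for Section 5

***Proof of Theorem 3.***

(i) By transforming the marginals, assume $F=\mu$. Fix $\omega$. By Lemma 6, we may assume $m\le\sqrt M$ and use (5).

Let $\mathcal P_l$ and $\mathcal P_l'=\{\xi_1',\dots,\xi_m'\}$ be the outputs of server $l$ on two independent data sets. Let $H_j(t)$ be the difference between their numbers of members with $j$th coordinate at most $t$. Let $T_j$ be the least total circular distance of a matching between their $j$th coordinates.

Cutting the circle at $t'$ and matching in order gives $T_j\le\int|H_j(t)-H_j(t')|\,dt$. Since $H_j$ is integer-valued,
$$2\iint\operatorname{Var}n_{lj}(I)\,dt\,dt'=\mathbb E\iint\big(H_j(t)-H_j(t')\big)^2dt\,dt'\ge\mathbb ET_j.$$

Put $r=(m/4M)^{1/s}/(2m)$. If $\sum_jT_j<mr/2$, then more than $m/2$ members of $\mathcal P_l$ are within $r$ of their partners in all coordinates. Each gives a row $x\in\mathcal X_l$ and a tuple $(i_1,\dots,i_s)$ such that $x_j$ is within circular distance $r$ of $\xi'_{i_jj}$ for all $j$. Different members give different tuples, even if a row is repeated.

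By independence, the expected number of such row–tuple pairs is at most $Mm^s(2r)^s=m/4$. Hence $\sum_jT_j\ge mr/2$ with probability at least $1/2$, and $\sum_j\mathbb ET_j\ge c(m/M)^{1/s}$. Summing over $l$ in (5) proves (i).

(ii) The lower bound follows from (i) and Theorem 1. For bounded $M$, the upper bound follows by returning the first $m$ rows of each server, which has risk at most $C/n$ by exchangeability.

For large $M$, use Algorithm 1 with $k=m$ and $p=1$. Put $h_0=\max\{m/\sqrt M,\eta\}\le1$, and let $q_0$ be the largest power of two with $1/q_0\ge h_0$. For $q\le q_0$ we have $\mathcal E\le4/q$. By Lemma 5, a team of $q^s$ servers then contributes at most $C\ell^\beta q^{s-1}$.

Form as many teams with $q=q_0$ as possible. Expanding the number of remaining servers in base $2^s$ divides them into fewer than $2^s$ teams for each smaller power of two. The hypothesis $n\ge M$ gives $q_0^s\le M/m\le L$. The teams are independent and unbiased, so
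$$\mathbb E\|\nu-n\mu\|_{\rm C}^2\le C\ell^\beta\big(L/q_0+\ell q_0^{s-1}\big)\le C\ell^{\beta+1}Lh_0.$$
Finally, $n^2/N=Lm^2/M\le Lh_0$ and $Lh_0\le\ell^{2s+5}n^2\chi$. Now (9) proves (ii). ∎
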